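# Sharp bounds on the number of projections for bilevel pseudomonotone variational inequalities over uniformly convex sets of power type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many projections onto the feasible set $C$ are needed to solve a bilevel pseudomonotone variational inequality in a Hilbert space to within $\varepsilon$ in norm, when all other work is free. If $C$ is uniformly convex, with a known modulus and a known interior ball, this number has a bound that does not depend on the operators. For sets that are smooth of power type $p\in(1,2]$ and convex of power type $q\ge2$, the bound is $O(\varepsilon^{-2(q/p-1)})$ if $p<q$ and $O(\log(1/\varepsilon))$ if $p=q=2$. Our first scheme applies to continuous operators and solves subproblems exactly on the intersection of a ball and a half-space. The second uses finitely many operator evaluations. It requires uniform continuity and a weak lower semicontinuity condition, and it reaches accuracy $\varepsilon$ once an inner tolerance is small enough. In $\ell^2$ the above orders are optimal for operators that are pseudomonotone on $C$, even among randomized methods that know the operators completely. Without uniform convexity, no finite number of projections suffices in the worst case.

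**MSC:** 47J20, 47J25, 65K15, 90C60

**Keywords:** Bilevel variational inequality; Projection complexity; Pseudomonotone operator; Uniformly convex set; Lower bound

## 1. Introduction and preliminaries

In what follows, $\mathcal H$ is a real Hilbert space, $B(x,r)$ is a closed ball, and $C\subset\mathcal H$ is a nonempty bounded closed convex set with metric projection $P_C$. We begin with the properties of operators and sets that will be used.

**Definition 1.1.** An operator $M$ is called

(i) *$\beta$-strongly monotone on $C$*, where $\beta>0$, if $\langle Mx-My,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in C$;

(ii) *monotone on $C$* if the same inequality holds with $\beta=0$;

(iii) *pseudomonotone on $C$* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in C$.

A *support pair* of $C$ is a pair $(y,\nu)$ with $y\in C$, $\|\nu\|=1$ and $\langle\nu,y-x\rangle\ge0$ for all $x\in C$. Projecting a point $v\notin C$ gives the support pair $y=P_C(v)$, $\nu=(v-y)/\|v-y\|$.

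**Definition 1.2.** Let $\psi,\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, positive on $(0,\infty)$, and tend to $0$ at $0$. The set $C$ has

(i) *convexity modulus $\psi$* if, for every support pair, $x\in C$ implies $\langle\nu,y-x\rangle\ge\psi(\|x-y\|)$;

(ii) *smoothness modulus $\varphi$* if, for every support pair, $\langle\nu,y-x\rangle\ge\varphi(\|x-y\|)$ implies $x\in C$.

Every uniformly convex set has a convexity modulus, and every set has the trivial smoothness modulus $\varphi(t)=2t$. The moduli $\psi(t)=t^2$ and $\varphi(t)=bt^2$ mean that, at each support point, $C$ lies between two tangent balls whose radii have ratio $b$. After scaling, this covers the sublevel sets with nonempty interior of strongly convex functions with Lipschitz gradient.

Write $\operatorname{Sol}(M,K)=\{x\in K:\langle Mx,y-x\rangle\ge0\ \ \forall y\in K\}$. Our subject is the bilevel variational inequality problem

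$$\text{find }x^*\in\operatorname{Sol}(F,\Omega),\qquad\text{where }\Omega=\operatorname{Sol}(M,C).\tag{BVIP}$$

Here $M$ is continuous and pseudomonotone on $C$, and $F$ is Lipschitz continuous and strongly monotone on $C$.

Many algorithms for variational inequalities are designed to save projections onto $C$. The extragradient method [2] uses two per iteration. Tseng's method [3] uses one. So does the subgradient extragradient method of Censor, Gibali and Reich [4], in which a supporting half-space stands in for $C$ during the second step. Thong and Hieu [7] combined a variant of this method [5] with hybrid steepest descent [6] to solve (BVIP). Tan and Cho [1] added inertial terms and adaptive step sizes, and also treated uniformly continuous operators.

These results count projections per iteration and do not bound their total number. For example, take $C=B(0,1)$, $F=I$ and $Mx=\theta(x-\hat x)$ with $\|\hat x\|=1/2$. The solution is $\hat x$. Yet any fixed number of iterates of the schemes in [1], started at $0$, tend to $0$ as $\theta\to0$.

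A second line of work counts accesses to the constraint separately from operator evaluations. Relaxed projection methods [8] avoid $P_C$, but linearize a constraint function at every iteration. Thekumparampil et al. [9] minimize a Lipschitz convex function with $O(1/\varepsilon)$ projections. Wu, Luo and Ouyang [10] solve monotone variational inequalities under smooth functional constraints with $O(1/\sqrt\varepsilon)$ constraint gradients. Yao et al. [11] prove lower bounds for a class of methods that see only linearized constraints. In minimization, curvature and smoothness of the feasible set have been exploited in [12–14]. The bounds in [9,10] concern single-level problems and involve constants of the objective or the operator.

The bilevel problem is more delicate, because $\Omega$ is unstable under perturbations. Its complexity is usually measured by gap functions, or studied under an error bound; see, e.g., [15]. Even for convex minimization at both levels, zero-respecting first-order methods cannot approximate the upper-level optimal value within a number of steps fixed in advance [16].

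This leads to the following question. *How many projections onto $C$ are really needed to find $x^*$ to within $\varepsilon$ in norm?* We show that one supporting half-space can serve for arbitrarily many operator evaluations. As a result, the number of projections on a uniformly convex set can be bounded in terms of its geometry alone. We also prove matching lower bounds for moduli of power type.

For sets $C\subset B(0,1)\subset\ell^2$ and exponents $1<p\le2\le q<\infty$, the worst-case numbers are as follows. The table holds for large $b$, small $r$ and small $\varepsilon$, and Theorem 3.1 is the precise statement.

| Information on $C$ | Order of the number of projections |
|---|---|
| $\psi(t)=t^q$, $\varphi(t)=bt^p$, $p<q$ | $b^{2/p}\varepsilon^{-2(q/p-1)}$ |
| $\psi(t)=t^2$, $\varphi(t)=bt^2$ | $b\log(1/\varepsilon)$ |
| $\psi(t)=t^q$, $B(0,r)\subset C$ with $r$ fixed | $\varepsilon^{-2(q-1)}$ |
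| $\varphi(t)=bt^2$ only | no finite number |

Two restrictions should be kept in mind. Only projections are counted, and the number of operator evaluations does depend on the operators. Moreover, the lower bounds in the first three rows use operators that are monotone on $C$ but not necessarily on $\mathcal H$. For operators that are pseudomonotone on all of $\mathcal H$, as assumed in [1], the upper bounds and the last row remain valid, but we prove only weaker lower bounds (Theorem 3.2).

We close this section with two known results.

**Lemma 1.1** (see [17]). *If $K$ is nonempty, bounded, closed and convex, and $M$ is continuous and pseudomonotone on $K$, then $\operatorname{Sol}(M,K)$ is nonempty, closed and convex. Moreover, $\langle Mx,x-v\rangle\ge0$ for all $x\in K$ and $v\in\operatorname{Sol}(M,K)$.*

**Lemma 1.2** (Kirszbraun–Valentine [18]). *A nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

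## 2. The algorithms and their complexity analysis

This section presents two methods with the same outer iteration. They differ only in the work done between projections.

### 2.1. Algorithm for continuous operators

The first method handles any finite number of levels. We use the following assumptions.

(A1) A ball $B(z,r)\subset C$ with $r>0$ and a number $R\ge\operatorname{diam}C$ are known.

(A2) The set $C$ has a known convexity modulus $\psi$ and a known, possibly trivial, smoothness modulus $\varphi$.

(A3) The operators $M_1,\dots,M_m:C\to\mathcal H$ are continuous and pseudomonotone on $C$.

For a nonempty closed convex set $K\subset C$, put

$$\Omega_0(K)=K,\qquad\Omega_i(K)=\operatorname{Sol}(M_i,\Omega_{i-1}(K)),\quad 1\le i\le m.$$

These sets are nonempty, closed and convex by Lemma 1.1. Let $d(w)=\operatorname{dist}(w,\Omega_m(C))$. Problem (BVIP) is the case $m=2$, $M_1=M$, $M_2=F$, in which $d(w)=\|w-x^*\|$.

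---

**Algorithm 2.1** Half-space method with exact local problems.

**Initialization:** Take $\varepsilon\in(0,R)$ and $J=\lceil\log_2(R/\varepsilon)\rceil$. Put $\Lambda=12$ if $\varphi(3r)\le r$, and $\Lambda=4R/r$ otherwise. For $1\le j\le J$, put $D_j=2^{-j}R$ and $h_j=\frac12\psi(D_j/4)$, and choose $s_j>0$ with

$$s_j\le\frac{r^2}{4R},\qquad(\Lambda+2)s_j\le\frac{D_j}4,\qquad\varphi\big((\Lambda+2)s_j\big)\le\frac{h_j}2.\tag{2.1}$$

Put $K_j=\lceil4D_j^2/s_j^2\rceil$ and $w=z$.

**Iterative Steps:** In stage $j=1,\dots,J$, perform the following steps $K_j$ times with $(D,h,s)=(D_j,h_j,s_j)$.

**Step 1.** Compute $v=w+\frac{4s}r(w-z)$ and $y=P_C(v)$. If $y\ne v$, put $\nu=(v-y)/\|v-y\|$. If $y\ne v$ and $\varphi(3r)\le r$, repeat this computation once, with $y-2r\nu$ in place of $z$.

**Step 2.** Put $T=\mathcal H$ if $y=v$, and $T=\{x:\langle\nu,y-x\rangle\ge h\}$ otherwise. Put $E=B(w,s)\cap T$.

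**Step 3.** If $E\neq\emptyset$, take any $w^+\in\Omega_m(E)$. Otherwise put $w^+=P_C(w-s\nu)$. Set $w:=w^+$.

**Output:** the last point $w$.

---

**Remark 2.1.** Three comments explain the scheme.

- The set $T$ is the supporting half-space of [4], moved inward by $h$. Smoothness makes it an inner approximation of $C$ near $w$. Uniform convexity makes it contain every distant solution.
- The local problem in Step 3 needs no access to $C$. Under the hypotheses of [1], it can be solved in the limit by the methods of that paper with $E$ in place of $C$. Section 2.2 replaces it by a finite procedure.
- Minimization over small balls is studied in [19,20], and the decrease (2.2) below is known for unconstrained convex minimization [20]. Inner approximations of smooth constraints underlie the moving balls method [13].

The next three lemmas contain the analysis.

**Lemma 2.1.** *Suppose that (A1) and (A2) hold and that $w\in C$. Then Steps 1 and 2 have the following properties.*

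*(a) Every point within distance $\min\{s,h/2\}$ of $E$ belongs to $C$.*

*(b) Every $x\in C$ with $\|x-w\|\ge D/2$ belongs to the interior of $T$.*

*Proof.* Put $\lambda=4s/r\le1$. If $v\in C$, then $w=(v+\lambda z)/(1+\lambda)$, and convexity gives

$$C\supset B\big(w,\lambda r/(1+\lambda)\big)\supset B(w,2s).$$

If $v\notin C$, then $\|y-w\|\le\|v-w\|=4s\|w-z\|/r\le4Rs/r\le r$.

Suppose that the computation is repeated, with $z'=y-2r\nu$. Each $x\in B(z',r)$ satisfies $\|x-y\|\le3r$ and $\langle\nu,y-x\rangle\ge r\ge\varphi(3r)$. Hence $B(z',r)\subset C$, and the preceding argument applies to $z'$. Since $\|w-z'\|\le3r$, it gives either $B(w,2s)\subset C$ or $\|y-w\|\le12s$ for the new point $y$.

Thus either $T=\mathcal H$ and $B(w,2s)\subset C$, or $T$ comes from a support pair with $\|y-w\|\le\Lambda s$. Both claims are clear in the first case. In the second case, a point $x$ as in (a) satisfies

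$$\langle\nu,y-x\rangle\ge h/2\ge\varphi((\Lambda+2)s)\ge\varphi(\|x-y\|),$$

so $x\in C$. A point $x$ as in (b) satisfies $\|x-y\|\ge D/4$, so $\langle\nu,y-x\rangle\ge\psi(D/4)=2h>h$. □

**Lemma 2.2.** *Suppose that (A3) holds. Let $E\subset C$ be nonempty, closed and convex, and let $\bar x\in\Omega_m(E)$ and $x^*\in\Omega_m(C)$. If the segment $[\bar x,x^*]$ meets the interior of $E$, then $\bar x\in\Omega_m(C)$.*

*Proof.* We first treat one level. Let $K\subset C$ be closed and convex, $x\in\operatorname{Sol}(M_i,K\cap E)$ and $v\in\operatorname{Sol}(M_i,K)$. We claim that $x\in\operatorname{Sol}(M_i,K)$ whenever some point $x+\theta(v-x)$ with $\theta\in[0,1]$ is interior to $E$.

Indeed, for $y\in K$ and small $t>0$, the point $(1-t)(x+\theta(v-x))+ty$ lies in $K\cap E$. Therefore

$$(1-t)\theta\langle M_ix,v-x\rangle+t\langle M_ix,y-x\rangle\ge0.$$

The first term is nonpositive by Lemma 1.1. Hence $\langle M_ix,y-x\rangle\ge0$, which proves the claim.

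Now let $x^\circ\in[\bar x,x^*]$ be interior to $E$. We show by induction that $\Omega_i(E)=\Omega_i(C)\cap E$. This holds for $i=0$. Assume it for $i-1$, and take $K=\Omega_{i-1}(C)$.

The claim with $x=\bar x$ and $v=x^*$ gives $\bar x\in\Omega_i(C)$. By convexity, $x^\circ\in\Omega_i(C)$. The claim with $v=x^\circ$ and $\theta=1$ then shows that every $x\in\Omega_i(E)$ belongs to $\Omega_i(C)$. The inclusion $\Omega_i(C)\cap E\subset\Omega_i(E)$ follows directly from the induction hypothesis. The case $i=m$ proves the lemma. □

**Lemma 2.3.** *Let $e\ge0$ and $\rho_j=\max\{D_j/2,2e\}$. Suppose that every iteration of every stage $j$ satisfies $\|w^+-w\|\le s_j$ and*

$$d(w^+)^2\le d(w)^2-s_j^2\qquad\text{whenever }d(w)\ge\rho_j.\tag{2.2}$$

*Then $d(w)\le\max\{D_j,4e\}$ at the end of stage $j$.*

*Proof.* Within stage $j$, the inequality $d(w)\le2\rho_j$ persists once it holds. Indeed, either $d$ decreases, or $d(w)<\rho_j$ and $d(w^+)<\rho_j+s_j\le2\rho_j$.

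Suppose that the stage starts with $d(w)>2\rho_j\ge4e$. Then $d(w)\le2D_j$, by induction if $j>1$ and by $d(z)\le R$ if $j=1$. If $d(w)>2\rho_j$ held throughout the stage, then (2.2) would give $d(w)^2\le4D_j^2-K_js_j^2\le0$ at its end, a contradiction. □

**Theorem 2.1.** *Under (A1)–(A3), Algorithm 2.1 uses the operators only on $C$ and returns a point $w\in C$ with $d(w)\le\varepsilon$. It computes at most*

$$3\sum_{j=1}^J\left\lceil\frac{4D_j^2}{s_j^2}\right\rceil\tag{2.3}$$

*projections onto $C$. This number depends neither on the operators nor on the number of levels.*

*Proof.* Each iteration uses at most three projections. By induction and Lemma 2.1(a), we always have $w\in C$, $E\subset C$ and $\|w^+-w\|\le s$. By Lemma 2.3, it suffices to prove (2.2) with $e=0$.

Let $d(w)\ge D/2$, and let $x^*$ be the point of $\Omega_m(C)$ nearest to $w$. By Lemma 2.1(b), $x^*$ is interior to $T$.

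If $E=\emptyset$, then $\langle\nu,y-w\rangle+s<h<\langle\nu,y-x^*\rangle$, so $\langle\nu,w-x^*\rangle>s$. Hence

$$\|w^+-x^*\|^2\le\|w-s\nu-x^*\|^2\le\|w-x^*\|^2-s^2.$$

If $E\ne\emptyset$, then $w^+\notin\Omega_m(C)$, because $d(w)>s$. By Lemma 2.2, the segment $[w^+,x^*]$ misses the interior of $E$. All its points other than $w^+$ are interior to $T$, so they are at distance at least $s$ from $w$. It follows that $\|w^+-w\|=s$ and that $w^+$ is the point of the segment nearest to $w$. Therefore $\langle w-w^+,x^*-w^+\rangle\le0$, and

$$\|w-x^*\|^2\ge s^2+\|w^+-x^*\|^2.\qquad\square$$

We now specialize to moduli of power type. For $1<p\le2\le q<\infty$ and $b\ge1$, let $\mathcal C(p,q,b)$ be the class of nonempty closed convex subsets of $B(0,1)$ with convexity modulus $t^q$ and smoothness modulus $bt^p$. Let $\mathcal C_r(q)$ be the class of closed convex sets with $B(0,r)\subset C\subset B(0,1)$ and convexity modulus $t^q$.

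**Corollary 2.1.** *Under (A3), and for all sufficiently small $\varepsilon$, a point $w\in C$ with $d(w)\le\varepsilon$ can be found with at most*

*(i) $a\,b^{2/p}\varepsilon^{-2(q/p-1)}$ projections if $C\in\mathcal C(p,q,b)$ and $p<q$;*

*(ii) $a\,b\log(1/\varepsilon)$ projections if $C\in\mathcal C(2,2,b)$;*

*(iii) $a\,\varepsilon^{-2(q-1)}$ projections if $C\in\mathcal C_r(q)$.*

*The constant $a$ depends only on $p,q$ in (i), is absolute in (ii), and depends only on $q,r$ in (iii). The threshold for $\varepsilon$ depends only on the class.*

*Proof.* Take $R=2$. In (i) and (ii), put $r=(3^pb)^{-1/(p-1)}$, so that $\varphi(3r)=r$. Projecting a point of norm $2$ gives a support pair, and $B(y-2r\nu,r)\subset C$ as in Lemma 2.1. Thus (A1) holds and $\Lambda=12$. Condition (2.1) is satisfied by

$$s_j=\min\left\{\frac{r^2}8,\ \frac1{14}\left(\frac{(D_j/4)^q}{4b}\right)^{1/p}\right\}.$$

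Hence (2.3) is at most a constant depending on $p,b$, plus $b^{2/p}\sum_{j\le J}D_j^{2-2q/p}$ times a constant depending on $p,q$. Since $D_J>\varepsilon/2$, claims (i) and (ii) follow.

In (iii), use $\varphi(t)=2t$. Then $s_j$ can be taken to be $D_j^q$ times a constant depending on $q,r$. □

### 2.2. Algorithm for uniformly continuous operators

We return to (BVIP) and replace the exact local problem by a finite procedure. Assumption (A3) is replaced by the following two conditions. They are the operator hypotheses of the second method in [1], imposed only on $C$.

(A4) The operator $M$ is pseudomonotone and uniformly continuous on $C$, and $\|Mx\|\le\liminf_k\|Mx_k\|$ whenever $x_k\in C$ and $x_k\rightharpoonup x$.

(A5) The operator $F$ is Lipschitz continuous and $\beta$-strongly monotone on $C$.

---

**Algorithm 2.2** Armijo-type half-space method.

Take $\eta>0$ and run Algorithm 2.1 with Step 3 replaced by the following loop. Start from $x_0=P_T(w)$ and $i=0$.

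**Step 3a.** If $\|x_i-w\|\ge s$, put $w^+=P_C\big(w+s(x_i-w)/\|x_i-w\|\big)$ and leave the loop.

**Step 3b.** If $\|Mx_i\|\le\eta$, put $H_i=\{x:\langle Fx_i,x_i-x\rangle\ge\eta\}$. Otherwise, halve $t$, starting from $t_0=\min\{s,h/2\}$, until $x_i'=x_i-tMx_i/\|Mx_i\|$ satisfies

$$\|Mx_i'-Mx_i\|\le\tfrac12\|Mx_i\|,$$

and put $H_i=\{x:\langle Mx_i',x_i'-x\rangle\ge0\}$.

**Step 3c.** Put $Q_i=\{x:\langle w-x_i,x-x_i\rangle\le0\}$. If $T\cap Q_i\cap H_i=\emptyset$, put $w^+=w$ and leave the loop. Otherwise put $x_{i+1}=P_{T\cap Q_i\cap H_i}(w)$, increase $i$, and return to Step 3a.

On leaving the loop, set $w:=w^+$.

---

The loop combines Haugazeau's construction [21] with a line search in the spirit of Iusem and Svaiter [22]. The projection in Step 3c is a quadratic program with three multipliers. The line search requires no projection onto $C$.

The effect of the tolerance $\eta$ is measured by

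$$e(\eta)=\sup\{\|x-x^*\|:\ x\in C,\ \|Mx\|\le\eta,\ \langle Fx,x-x^*\rangle\le\eta\},$$

where $\sup\emptyset=0$.

**Lemma 2.4.** *Under (A4) and (A5), $e(\eta)\to0$ as $\eta\to0$.*

*Proof.* Otherwise there are $\eta_k\to0$ and points $x_k$, admissible in the definition of $e(\eta_k)$, that stay away from $x^*$. We may assume that $x_k\rightharpoonup\hat x\in C$. By (A4), $M\hat x=0$, so $\hat x\in\Omega$. Strong monotonicity gives

$$\beta\|x_k-x^*\|^2\le\eta_k-\langle Fx^*,x_k-x^*\rangle.$$

The right side tends to $-\langle Fx^*,\hat x-x^*\rangle\le0$, a contradiction. □

**Theorem 2.2.** *Suppose that (A1), (A2), (A4) and (A5) hold. For every $\eta>0$, Algorithm 2.2 stops after finitely many evaluations of $M$ and $F$, all at points of $C$. The number of projections onto $C$ is at most (2.3), and the output $w\in C$ satisfies*

$$\|w-x^*\|\le\max\{\varepsilon,4e(\eta)\}.$$

*Proof.* Whenever Step 3b is reached, $x_i\in E$. By Lemma 2.1(a), all trial points lie in $C$.

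Choose $\delta>0$ such that $\|Mx-Mx'\|\le\eta/2$ for all $x,x'\in C$ with $\|x-x'\|\le\delta$. The line search ends with $t\ge\min\{t_0,\delta/2\}$. Its test gives $\langle Mx_i',x_i-x_i'\rangle\ge\frac t2\|Mx_i\|\ge\frac t3\|Mx_i'\|$. So in both cases of Step 3b,

$$\operatorname{dist}(x_i,H_i)\ge\gamma:=\min\Big\{\frac{t_0}3,\ \frac\delta6,\ \frac\eta{\sup_C\|F\|}\Big\}.$$

Since $x_{i+1}\in Q_i\cap H_i$,

$$\|x_{i+1}-w\|^2\ge\|x_i-w\|^2+\|x_{i+1}-x_i\|^2\ge\|x_i-w\|^2+\gamma^2.$$

Thus Step 3b is performed at most $1+s^2/\gamma^2$ times in each loop. The loop uses at most one projection onto $C$, and it returns $w^+\in C$ with $\|w^+-w\|\le s$.

It remains to prove (2.2) with $e=e(\eta)$. Let $\|w-x^*\|\ge\max\{D/2,2e(\eta)\}$. By Lemma 2.1(b), $x^*\in T$. Since $s<D/4$, every $x_i\in E$ satisfies $\|x_i-x^*\|>e(\eta)$.

If $\|Mx_i\|\le\eta$, the definition of $e(\eta)$ therefore gives $x^*\in H_i$. If $\|Mx_i\|>\eta$, Lemma 1.1 gives $x^*\in H_i$. By induction, each $x_i$ is the projection of $w$ onto a closed convex set containing $x^*$, so $x^*\in Q_i$.

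The loop must therefore end in Step 3a. The unit vector $u=(x_i-w)/\|x_i-w\|$ then satisfies $\langle x^*-w,u\rangle\ge\|x_i-w\|\ge s$. Consequently,

$$\|w^+-x^*\|^2\le\|w+su-x^*\|^2\le\|w-x^*\|^2-s^2.$$

Lemma 2.3 completes the proof. □

**Corollary 2.2.** *Under the assumptions of Theorem 2.2, the output is within $\varepsilon$ of $x^*$ for all sufficiently small $\eta$, with a projection bound independent of $\eta$. The outputs for any parameters $\varepsilon_k\to0$ and $\eta_k\to0$ converge to $x^*$ in norm.*

**Remark 2.2.** The required size of $\eta$ depends on the problem.

(i) If $\inf_C\|M\|>\eta$, then $e(\eta)=0$.

(ii) If $\operatorname{dist}(x,\Omega)\le L\|Mx\|^\alpha$ on $C$, then the inequality in the proof of Lemma 2.4 gives $\beta e(\eta)^2\le\eta+L\|Fx^*\|\eta^\alpha$.

(iii) In every case, a smaller $\eta$ or a worse modulus of continuity leaves the projection bound (2.3) unchanged.

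## 3. Worst-case examples and optimality

In this section $\mathcal H$ is separable and infinite-dimensional. A *method with $N$ projections* chooses points $x_1,\dots,x_N\in\mathcal H$ in succession, receives $P_C(x_k)$ after each choice, and outputs a point $x_{N+1}$. Each choice is a measurable function of the earlier answers and a random seed. These functions may depend in any way on the operators $M,F:\mathcal H\to\mathcal H$ and on the class containing $C$. In particular, operator evaluations are free, including those outside $C$.

For a class $\mathcal C$, let $\mathcal N(\mathcal C,\varepsilon)$ be the least $N$ for which some such method achieves $\|x_{N+1}-x^*\|\le\varepsilon$ with probability at least $1/2$ on every instance of (BVIP) with $C\in\mathcal C$.

We use three familiar devices: resisting oracles [23], thresholds that hide small coordinates from a proximal oracle [24], and local smoothing [25]. The additional difficulty is that the operator is known, so all the hidden information must be stored in the feasible set.

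### 3.1. A family of feasible sets

**Example 3.1.** Fix $n\ge2$. Let $\mathcal T$ be the tree of sequences of positive integers of length at most $n$. Identify $\mathcal H$ with the space of square summable vectors

$$x=(\tau,\xi),\qquad\tau\in\mathbb R,\qquad\xi=\big((u_\sigma)_{\sigma\in\mathcal T},\ (v_\sigma)_{\sigma\in\mathcal T\setminus\{\emptyset\}}\big).$$

A *path* is a sequence $\pi$ of length $n$. Its initial segment of length $k$ is denoted by $\pi_k$.

Fix $p\in[1,2]$, $q\in[2,\infty]$, $\kappa\ge1$ and $c>0$. Put $\chi(t)=t^q$ if $q<\infty$, and $\chi(t)=(t-1)_+^2$ if $q=\infty$. Define

$$\Phi(x)=\tau^2+\chi(\|\xi\|)-1,\qquad\Theta(t)=\int_0^t\min\{\kappa s^{p-1},1\}\,ds,$$

$$V_\pi(x)=\Big(\sum_{k=0}^{n-1}(u_{\pi_k}-v_{\pi_{k+1}}-c)_+^2+\sum_{\sigma\notin\{\pi_0,\dots,\pi_n\}}(v_\sigma-c)_+^2\Big)^{1/2}.$$

The function $G_\pi=\Phi+\Theta\circ V_\pi$ is convex and continuous. We set

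$$C_\pi=\{x:G_\pi(x)\le0\}.$$

At points of $C_\pi$ where $\Phi$ is close to $0$, the value $V_\pi$ must be small. There a large coordinate $u_{\pi_k}$ forces a large coordinate $v_{\pi_{k+1}}$, while the coordinates $v_\sigma$ off the path cannot be large. Such a point reveals the next node of the path.

**Lemma 3.1.** *We have $B(0,1/3)\subset C_\pi\subset B(0,3)$. There are $a_1,a_2>0$, depending only on $p,q$, such that $C_\pi$ has convexity modulus $a_1t^q$ if $q<\infty$, and smoothness modulus $a_2\kappa t^p$ if $p>1$.*

*Proof.* Write $V_\pi(x)=\|(Lx-c)_+\|$, where $L$ is linear, $\|L\|\le\sqrt2$, and the subtraction and positive part act coordinatewise. The inclusions follow from $0\le\Theta(V_\pi(x))\le\sqrt2\|x\|$.

Let $(y,\nu)$ be a support pair. Since $G_\pi(0)=-1$, Slater's condition holds. Thus $G_\pi(y)=0$ and $\nu=\zeta/\|\zeta\|$ for some $\zeta\in\partial G_\pi(y)$. The subgradient inequality at $0$ gives $\langle\zeta,y\rangle\ge1$, so $\|\zeta\|\ge1/3$.

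Let $q<\infty$. Then $\|\zeta\|\le2+q+\sqrt2$. By [26],

$$\|\xi'\|^q\ge\|\xi\|^q+q\|\xi\|^{q-2}\langle\xi,\xi'-\xi\rangle+2^{2-q}\|\xi'-\xi\|^q.$$

Also $|\tau'-\tau|^2\ge2^{2-q}|\tau'-\tau|^q$ for $\tau,\tau'\in[-1,1]$. Hence there is $a_3>0$, depending only on $q$, such that

$$0\ge G_\pi(x)\ge\langle\zeta,x-y\rangle+a_3\|x-y\|^q\qquad(x\in C_\pi).$$

This gives the convexity modulus.

Let $p>1$. The gradient of $\Theta\circ V_\pi$ is

$$L^*P_{B(0,1)}\big(\kappa\|\rho\|^{p-2}\rho\big),\qquad\rho=(Lx-c)_+.$$

The map $\rho\mapsto\|\rho\|^{p-2}\rho$ is Hölder continuous with exponent $p-1$, and $\nabla\Phi$ is Lipschitz continuous on $B(0,4)$. Hence there is $a_4\ge1$, depending only on $p,q$, such that

$$G_\pi(x)\le\langle\zeta,x-y\rangle+a_4\kappa\|x-y\|^p\qquad\text{if }\|x-y\|\le1.$$

If $\langle\nu,y-x\rangle\ge3a_4\kappa\|x-y\|^p$, then $\|x-y\|\le1$, and the last inequality gives $G_\pi(x)\le0$. □

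For $\sigma\ne\emptyset$, let $\Pi_\sigma$ be the orthogonal projector onto the coordinate $u_\sigma$ together with the coordinates $u_{\sigma'},v_{\sigma'}$ of all proper extensions $\sigma'$ of $\sigma$.

**Lemma 3.2.** *For every method with $N\le n-1$ projections and fixed operators, there is a path $\pi$ such that the output on $C_\pi$ satisfies $\|\Pi_{\pi_{N+1}}x_{N+1}\|\le c/2$ with probability at least $3/4$.*

*Proof.* We first show that

$$P_{C_\pi}(x)=P_{C_{\pi'}}(x)\quad\text{if }\pi,\pi'\text{ both extend }\sigma\text{ and }\|\Pi_\sigma x\|\le c/2.\tag{3.1}$$

Each term of $V_\pi^2$ involves either only coordinates selected by $\Pi_\sigma$, or none of them. The terms of the second kind are the same for $\pi$ and $\pi'$.

Let $y=P_{C_\pi}(x)$. Multiplying the block $\Pi_\sigma y$ by a factor in $[0,1]$ does not increase $G_\pi$. Minimality of $\|x-y\|$ therefore gives $\|\Pi_\sigma y\|\le\|\Pi_\sigma x\|\le c/2$. Thus all terms of the first kind vanish at $y$, for both paths, and $y\in C_{\pi'}$. By symmetry, $P_{C_{\pi'}}(x)\in C_\pi$. Uniqueness of projections proves (3.1).

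We now choose the path one node at a time. Suppose that $\pi_{k-1}$ and an event $A_{k-1}$ have been chosen so that, on $A_{k-1}$, the first $k-1$ answers are the same for all paths extending $\pi_{k-1}$. Then so is $x_k$. For $k=1$, take $A_0$ to be the sure event.

The projectors $\Pi_\sigma$ of the infinitely many children $\sigma$ of $\pi_{k-1}$ have mutually orthogonal ranges. Hence $\Pi_\sigma x_k\to0$ along these children, pointwise on $A_{k-1}$. We can therefore choose a child $\pi_k$ such that

$$A_k=A_{k-1}\cap\{\|\Pi_{\pi_k}x_k\|\le c/2\}$$

has probability at least $\mathbb P(A_{k-1})-1/(4n)$. By (3.1), the induction continues. Any path extending $\pi_{N+1}$ has the required property. □

### 3.2. Application to lower bounds

We next construct one operator that is monotone on every set $C_\pi$ and is hard on the whole family. Take numbers $g_0\ge\dots\ge g_{n-1}>0$, and put

$$t_k=\Big(2\sum_{j<k}g_j^2\Big)^{1/2},\qquad\Delta_k=\chi(t_n)-\chi(t_k),\qquad\theta_k=\Theta(g_k/8).$$

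**Lemma 3.3.** *Suppose that $c=g_{n-1}/8$ and*

$$t_n\le1,\qquad4\Delta_k\le\theta_k\quad(0\le k<n).\tag{3.2}$$

*Then there is a nonexpansive operator $M:\mathcal H\to\mathcal H$ with the following properties for every path $\pi$.*

*(a) On $C_\pi$, the operator $M$ agrees with the gradient of a convex function of finitely many coordinates. In particular, it is monotone on $C_\pi$ and satisfies (A4).*

*(b) Every point of $\operatorname{Sol}(M,C_\pi)$ satisfies $u_{\pi_k}\ge g_k$ for $0\le k<n$.*

*Proof.* We define an operator for each path and then show that these operators fit together.

*Definition for one path.* Let $\xi^k$ have coordinates $u_{\pi_j}=v_{\pi_{j+1}}=g_j$ for $j<k$, and all other coordinates zero. Put $\tau_k=\sqrt{1-\chi(t_k)}$ and $z^k=(\tau_k,\xi^k)$. Then $\|\xi^k\|=t_k$ and $\Phi(z^k)=0$. For $0\le k<n$, define the affine functions

$$\ell_{2k}(x)=\langle\nabla\Phi(z^k),z^k-x\rangle-\frac{\theta_k}2,\qquad\ell_{2k+1}(x)=g_k-u_{\pi_k}.$$

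Both depend on the path only through $\pi_k$. Since $\xi^n-\xi^k$ is orthogonal to $\xi^k$,

$$\langle\nabla\Phi(z^k),z^k-z^n\rangle=2\tau_k(\tau_k-\tau_n)\le2(\tau_k^2-\tau_n^2)=2\Delta_k\le\frac{\theta_k}2.$$

Thus $\ell_i(z^n)\le0$ for all $i$. Also $V_\pi(z^n)=0$, so $z^n\in C_\pi$.

Choose $A\ge1$, independent of $\pi$, that bounds the Lipschitz constants of all the $\ell_i$ and their absolute values on $B(0,4)$. Put

$$\alpha=\min\Big\{\frac{\theta_{n-1}}2,\frac{g_{n-1}}8\Big\},\qquad\omega=\frac\alpha{4A},\qquad\mu=\frac\omega{2A},$$

$$f_\pi=\max\Big\{0,\ \max_{0\le i<2n}\omega^i\ell_i\Big\},\qquad M_\pi=I-\operatorname{prox}_{\mu f_\pi}.$$

The operator $M_\pi$ is nonexpansive. Since $f_\pi$ is $A$-Lipschitz, $\|M_\pi x\|\le\omega/2$ for all $x$. Moreover, $M_\pi$ is the gradient of the Moreau envelope of $\mu f_\pi$. This envelope is convex, depends on finitely many coordinates, and has the same minimizers as $f_\pi$. One minimizer is $z^n\in C_\pi$. Therefore

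$$\operatorname{Sol}(M_\pi,C_\pi)=C_\pi\cap\{x:\ell_i(x)\le0\text{ for all }i\}.\tag{3.3}$$

*Agreement at nearby points.* Let $\pi\ne\pi'$, $x\in C_\pi$, $x'\in C_{\pi'}$ and $\|x-x'\|\le\omega$. Choose $k$ with $\pi_k=\pi'_k$ and $\pi_{k+1}\ne\pi'_{k+1}$. The functions $\ell_0,\dots,\ell_{2k+1}$ are common to both paths. We claim that

$$\max\{\ell_{2k}(x),\ell_{2k+1}(x)\}>\alpha/2.\tag{3.4}$$

Suppose not. Then $\ell_{2k}\le\alpha\le\theta_k/2$ at both $x$ and $x'$. Convexity of $\Phi$ gives $\Phi(x)\ge-\theta_k$ and $\Phi(x')\ge-\theta_k$. Since $\Theta$ is strictly increasing, feasibility yields

$$V_\pi(x)\le g_k/8,\qquad V_{\pi'}(x')\le g_k/8.$$

The node $\sigma=\pi_{k+1}$ lies on $\pi$ and off $\pi'$. Consequently,

$$v_\sigma(x)\ge u_{\pi_k}(x)-c-\frac{g_k}8\ge\frac{11g_k}{16},\qquad v_\sigma(x')\le c+\frac{g_k}8\le\frac{g_k}4.$$

This contradicts $\|x-x'\|\le\omega\le g_k/32$, and (3.4) follows.

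By (3.4), one of $\ell_{2k},\ell_{2k+1}$ is at least $\alpha/4=A\omega$ throughout $B(x,\omega)$. Its weighted term in $f_\pi$ is at least $A\omega^{2k+2}$, so it dominates every term with index $i\ge2k+2$, for both paths. Hence $f_\pi=f_{\pi'}$ on $B(x,\omega)$. Both proximal points of $x$ lie in this ball, so they coincide. Thus $M_\pi x=M_{\pi'}x$.

*Extension.* For all paths $\pi,\pi'$ and all $x\in C_\pi$, $x'\in C_{\pi'}$, we now have

$$\|M_\pi x-M_{\pi'}x'\|\le\|x-x'\|.$$

If $\|x-x'\|\le\omega$, this follows from $M_\pi x=M_{\pi'}x$ and the nonexpansiveness of $M_{\pi'}$. Otherwise it holds because both values have norm at most $\omega/2$.

The restrictions of the $M_\pi$ therefore define one nonexpansive map on $\bigcup_\pi C_\pi$. Lemma 1.2 extends it to $\mathcal H$. Property (a) holds by construction, and (b) follows from (3.3). □

Let $\mathcal C(2,\infty,b)$ be the class of nonempty closed convex subsets of $B(0,1)$ with smoothness modulus $bt^2$.

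**Theorem 3.1.** *Let $1<p\le2\le q<\infty$. There are $b_0$ and $r_0>0$, depending only on $p,q$, such that the following hold for $b\ge b_0$, $0<r\le r_0$, and all $\varepsilon$ below a threshold depending on the class.*

*(i) $\mathcal N(\mathcal C(p,q,b),\varepsilon)\asymp b^{2/p}\varepsilon^{-2(q/p-1)}$ if $p<q$.*

*(ii) $\mathcal N(\mathcal C(2,2,b),\varepsilon)\asymp b\log(1/\varepsilon)$.*

*(iii) $\mathcal N(\mathcal C_r(q),\varepsilon)\asymp\varepsilon^{-2(q-1)}$.*

*(iv) $\mathcal N(\mathcal C(2,\infty,b),\varepsilon)=\infty$.*

*The implied constants depend only on $p,q$, and in (iii) also on $r$. The lower bounds already hold with $F=I$ and with $M$ nonexpansive on $\mathcal H$ and monotone on $C$. They remain valid if the output is only required to be within $\varepsilon$ of $\Omega$.*

*Proof.* The upper bounds are Corollary 2.1.

For the lower bounds, choose $\lambda\in(0,1/3]$ with $a_1\lambda^{1-q}\ge1$, taking $\lambda=1/3$ if $q=\infty$. By Lemma 3.1, the sets $\lambda C_\pi$ belong to $\mathcal C(p,q,b)$ when $\kappa=b\lambda^{p-1}/a_2\ge1$. With $p=\kappa=1$, they belong to $\mathcal C_r(q)$ for $r\le\lambda/3$. Replacing $M$ by $\lambda M(\cdot/\lambda)$ changes only the scale of $\varepsilon$. So it suffices to work with the sets $C_\pi$.

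Consider a method with $N$ projections. Let $n\ge N+2$, and assume (3.2). By Lemmas 3.2 and 3.3, there is a path $\pi$ such that, with probability at least $3/4$,

$$\operatorname{dist}\big(x_{N+1},\operatorname{Sol}(M,C_\pi)\big)\ge\Big(\sum_{k=N+1}^{n-1}g_k^2\Big)^{1/2}-\frac c2\ge\frac12\Big(\sum_{k=N+1}^{n-1}g_k^2\Big)^{1/2}.\tag{3.5}$$

It remains to choose $n$ and the numbers $g_k$. We use the identity $\Theta(t)=\kappa t^p/p$, valid when $\kappa t^{p-1}\le1$.

*Cases (i), (iii) and (iv).* Take $n=2N+2$ and $g_k=4\varepsilon/\sqrt{N+1}$. Then $t_n=8\varepsilon$, and the right side of (3.5) is $2\varepsilon$.

If $q=\infty$ and $\varepsilon\le1/8$, then every $\Delta_k$ vanishes. Hence (3.2) holds for every $N$, which proves (iv).

If $q<\infty$ and $\varepsilon$ is small, then (3.2) follows from

$$4(8\varepsilon)^q\le\frac\kappa p\Big(\frac\varepsilon{2\sqrt{N+1}}\Big)^p.$$

This holds whenever $N+1\le a\,\kappa^{2/p}\varepsilon^{2-2q/p}$, for some $a>0$ depending only on $p,q$. This proves (i) and, with $p=\kappa=1$, also (iii).

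*Case (ii).* Let $\kappa\ge2048$ and $\varrho=1-1024/\kappa$. Take $n=N+2$ and $g_k=\kappa^{-1}\varrho^{k/2}$. Then $t_n\le1$ and

$$4\Delta_k=8\sum_{j=k}^{n-1}g_j^2\le\frac{8g_k^2}{1-\varrho}=\frac{\kappa g_k^2}{128}=\theta_k.$$

Thus (3.2) holds. Since $\varrho\ge\exp(-2048/\kappa)$, the right side of (3.5) is at least

$$\frac1{2\kappa}\exp\Big(-\frac{1024(N+1)}\kappa\Big).$$

This exceeds $\varepsilon$ whenever $N+1<\frac\kappa{1024}\log\frac1{2\kappa\varepsilon}$, which proves (ii). □

Finally, we consider operators that are monotone on the whole space.

**Theorem 3.2.** *Restrict the instances to $F=I$ and to operators $M$ that are monotone and nonexpansive on $\mathcal H$. For the parameter ranges of Theorem 3.1, statement (iv) remains true. In cases (i) and (iii), the number of projections is still at least a positive constant times $b^{1/p}\varepsilon^{-(q/p-1)}$ and $\varepsilon^{-(q-1)}$, respectively.*

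*Proof.* Use the same scaling. Let $\varepsilon\le1/8$, and put $n=2N+2$, $g=4\varepsilon/\sqrt n$ and $c=g/(4n)$. Put $D=g\sqrt{2n+1}\le8\varepsilon$, and define

$$Z=\big\{x:\ \tau\ge\sqrt{1-\chi(D)},\ \ u_\emptyset\ge g,\ \ u_\sigma\ge v_\sigma\text{ for all }\sigma\neq\emptyset\big\}.$$

The operator $M=I-P_Z$ is monotone and nonexpansive on $\mathcal H$. It satisfies (A4), because $\|Mx\|=\operatorname{dist}(x,Z)$ is weakly lower semicontinuous.

Consider the point with $\tau=\sqrt{1-\chi(D)}$ whose coordinates on the path $\pi$ equal $g$ and whose other coordinates vanish. It lies in $C_\pi\cap Z$. Hence $\operatorname{Sol}(M,C_\pi)=C_\pi\cap Z$.

Assume that

$$\chi(8\varepsilon)\le\Theta(\varepsilon/n).\tag{3.6}$$

For $x\in C_\pi\cap Z$, we have $\Theta(V_\pi(x))\le\chi(D)$, so $V_\pi(x)\le\varepsilon/n=g/(4\sqrt n)$. Summing the inequalities

$$u_{\pi_{k+1}}\ge v_{\pi_{k+1}}\ge u_{\pi_k}-c-(u_{\pi_k}-v_{\pi_{k+1}}-c)_+$$

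and applying Cauchy–Schwarz gives $u_{\pi_k}\ge g-nc-\sqrt n\,V_\pi(x)\ge g/2$ for $0\le k\le n$.

For the path supplied by Lemma 3.2, the output is therefore, with probability at least $3/4$, at distance at least

$$\frac g2\sqrt{\frac n2}-\frac c2>\frac{g\sqrt n}4=\varepsilon$$

from every solution. If $q=\infty$, condition (3.6) holds for every $n$. If $q<\infty$ and $\varepsilon$ is small, it holds whenever $n\le a\,\kappa^{1/p}\varepsilon^{1-q/p}$, for some $a>0$ depending only on $p,q$. □

**Remark 3.1.** We record two consequences of the constructions.

(i) In Theorem 3.1, the problems on different sets $C_\pi$ are isometric through permutations of coordinates, so $e(\eta)$ does not depend on $\pi$. The lower bounds therefore persist if the method is also given a tolerance $\eta$ with $4e(\eta)\le\varepsilon$. In this setting, Algorithm 2.2 attains the optimal orders with finitely many evaluations.

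(ii) The lower bounds hold for a single level and for gradients of convex functions. For the classes considered, passing to pseudomonotone operators, dropping Lipschitz continuity, and adding any finite number of levels change the worst-case number of projections by at most a constant factor.

## 4. Conclusions

On a uniformly convex set with known modulus and a known interior ball, the number of projections needed to solve a bilevel pseudomonotone variational inequality in norm can be bounded independently of the operators. For moduli of power type in infinite dimension, and operators that are pseudomonotone on the feasible set, we determined the order of this number. It is logarithmic for smooth strongly convex sets and polynomial for the other uniformly convex classes considered. It is infinite if uniform convexity is dropped.

We make no claim that the number of operator evaluations in Algorithm 2.2 is optimal. We have also not determined the exact order for operators that are pseudomonotone on the whole space. For that class, Theorem 3.2 and Corollary 2.1 leave a quadratic gap in the polynomial cases.

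## References

[1] Tan B, Cho SY. Two adaptive modified subgradient extragradient methods for bilevel pseudomonotone variational inequalities with applications. Commun Nonlinear Sci Numer Simul 2022;107:106160.

[2] Korpelevich GM. The extragradient method for finding saddle points and other problems. Èkon Mat Metody 1976;12:747–56.

[3] Tseng P. A modified forward–backward splitting method for maximal monotone mappings. SIAM J Control Optim 2000;38:431–46.

[4] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 2011;148:318–35.

[5] Dong QL, Jiang D, Gibali A. A modified subgradient extragradient method for solving the variational inequality problem. Numer Algorithms 2018;79:927–40.

[6] Yamada I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently parallel algorithms in feasibility and optimization and their applications. Amsterdam: Elsevier; 2001, p. 473–504.

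[7] Thong DV, Hieu DV. A strong convergence of modified subgradient extragradient method for solving bilevel pseudomonotone variational inequality problems. Optimization 2020;69:1313–34.

[8] Fukushima M. A relaxed projection method for variational inequalities. Math Program 1986;35:58–70.

[9] Thekumparampil KK, Jain P, Netrapalli P, Oh S. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. Adv Neural Inf Process Syst 2020;33.

[10] Wu Y, Luo Q, Ouyang Y. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229; 2026.

[11] Yao Y, Jolaoso LO, Shehu Y, Yao JC. Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981; 2026.

[12] Levitin ES, Polyak BT. Constrained minimization methods. USSR Comput Math Math Phys 1966;6(5):1–50.

[13] Auslender A, Shefi R, Teboulle M. A moving balls approximation method for a class of smooth constrained minimization problems. SIAM J Optim 2010;20:3232–59.

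[14] Liu N, Grimmer B. Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037; 2023.

[15] Dvurechensky P, Marschner M, Shtern S, Staudigl M. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791; 2025.

[16] Zhang H, Chen L, Xu J, Zhang J. Functionally constrained algorithm solves convex simple bilevel problems. Adv Neural Inf Process Syst 2024;37.

[17] Yao JC. Variational inequalities with generalized monotone operators. Math Oper Res 1994;19:691–705.

[18] Valentine FA. A Lipschitz condition preserving extension for a vector function. Amer J Math 1945;67:83–93.

[19] Carmon Y, Jambulapati A, Jiang Q, Jin Y, Lee YT, Sidford A, Tian K. Acceleration with a ball optimization oracle. Adv Neural Inf Process Syst 2020;33.

[20] Gruntkowska K, Li H, Rane A, Richtárik P. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002; 2025.

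[21] Haugazeau Y. Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris; 1968.

[22] Iusem AN, Svaiter BF. A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization 1997;42:309–21.

[23] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.

[24] Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. Adv Neural Inf Process Syst 2016;29.

[25] Guzmán C, Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J Complexity 2015;31:1–14.

[26] Nesterov Y. Accelerating the cubic regularization of Newton's method on convex problems. Math Program 2008;112:159–81.
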